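# Which Node-Based Adaptive Laws Synchronize Incrementally Output-Feedback Passive Systems Despite Dynamic Edges and Disturbances?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies incrementally output-feedback passive systems that are coupled by unknown passive dynamic edges and disturbed by known exosystems. Each node measures one sum of relative outputs, runs an internal model, and sets its gain to a nondecreasing unbounded function $\psi$ of its own accumulated squared error. Suppose that the sensing graph is connected and undirected and that all nodes use the same linear internal model. We show that the gains stay bounded and the disagreement is square integrable in every such network if and only if the graph is complete with equal weights or $\liminf_{e\to\infty}\psi(\lambda e)/\psi(e)=1$ for all $\lambda>1$. Synchronization follows whenever the agents' states are bounded. Thus a logarithmic law always works, whereas the customary law fails on every other graph for some network with two-dimensional outputs. For finite-gain edges and nonresonant agents, the same laws work on strongly connected directed graphs with node-dependent linear internal models, and on rooted graphs with a common one. For a class of Lur'e systems that includes Van der Pol oscillators, a suitable law also guarantees boundedness on these graphs.

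**Index Terms.** Output synchronization, incremental passivity, adaptive coupling, dynamic edges, directed graphs, internal model.

## I. Introduction

Many oscillators are incrementally passive up to a shortage, which strong diffusive coupling can compensate. The required strength depends on the whole network, so it is natural to let each node find its own gain. The customary law integrates the squared local error [2], [3], as in high-gain adaptive stabilization [4].

Kim and De Persis [1] combined this law with internal models. They synchronized incrementally output-feedback passive (iOFP) systems on undirected graphs under node-dependent disturbances, using relative outputs only. They also treated edges with given passive dynamics, such as the lines of an electrical network. In that case their disturbance rejection needs a complete graph with equal weights, and their adaptive laws must be placed at the edges. They left open the extension to other graphs, to other edge dissipation inequalities, and to adaptation at the nodes.

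Related work does not settle these questions. The controllers in [5] exchange the outputs of their internal models and adapt at the edges. Dynamic edges are treated in [6] for linear systems, while [7] compensates passivity shortages by static couplings that satisfy prescribed inequalities. Independent adaptive gains are analyzed in [8] under generalized diagonal dominance; that paper also shows that large but unequal gains can destabilize. On directed graphs, adaptive designs exist for linear agents [9] and for minimum-phase nonlinear followers of a leader [10]. Under bounded disturbances, [11] obtains approximate synchronization of linear agents.

This note answers the questions of [1] and then turns to directed graphs.

- **Undirected sensing.** With a common linear internal model, Theorem 1 gives a necessary and sufficient condition on the graph and the adaptive law for success with all iOFP agents and all passive edges. The customary law meets it only on complete graphs with equal weights. The law $\dot k_i=\gamma_i\exp(-k_i)\|\rho_i\|^2$, where $\rho_i$ is the local error, meets it on every connected graph.
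- **Directed sensing.** For finite-gain edges and nonresonant agents, Theorem 2 gives exact disturbance rejection with bounded gains. On a strongly connected graph, each node needs only the linear model of its own disturbance.
- **Boundedness.** Theorem 3 proves boundedness on directed graphs for the Lur'e systems of [1] with a globally Lipschitz or polynomial nonlinearity. It assumes stable linear edges and no zero at a modeled frequency. Neither a leader nor asymptotically stable zero dynamics is needed.

Varying a parameter slowly, or holding it between thresholds, as a function of accumulated error is a classical device of centralized universal control [12], [13]. Here it serves to coordinate nodes that never communicate. On suitably chosen time intervals, the independent gains act like one constant gain shared by all nodes.

*Notation:* Stacked vectors are written $y=[y_1;\dots;y_N]$. Matrices indexed by nodes or edges act on them through a Kronecker product with an identity, which we omit. We set $\Pi:=I_N-1_N1_N^\top/N$ and $\tilde y:=\Pi y$, and $L^+$ is the pseudoinverse of $L$. The Euclidean norm is $\|\cdot\|$ and the $\mathcal L_2[0,T]$ norm is $\|\cdot\|_T$. Transfer functions act with zero initial state. The positive constants $C$ and $\epsilon$, and those implied by $\lesssim$, may change from line to line. They may depend on the network and its initial state, but not on the horizon $T$ or the parameter $\kappa$ introduced below.

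## II. Problem Formulation

Consider $N\ge2$ agents
$$\dot x_i=f(x_i,u_i,d_i),\qquad y_i=h(x_i),\qquad u_i,d_i,y_i\in\mathbb R^q, \tag{1}$$
with $f$ locally Lipschitz and $h$ continuously differentiable. They are iOFP as in [1]. That is, there are $\sigma\in\mathbb R$ and a $C^1$ function $\Phi(x,x')$, bounded above and below by class $\mathcal K_\infty$ functions of $\|x-x'\|$, such that any two solutions satisfy
$$\dot\Phi\le\sigma\|y-y'\|^2+(y-y')^\top\big((u+d)-(u'+d')\big). \tag{2}$$

The disturbances are generated by
$$\dot w_i=s_i(w_i),\qquad d_i=R_iw_i, \tag{3}$$
where $s_i$ is locally Lipschitz, $s_i(0)=0$, and $(w-w')^\top(s_i(w)-s_i(w'))\le0$. Hence $w_i$ is bounded. We allow $w_i$ to have dimension zero.

The exosystems are *linear* if $s_i(w_i)=S_iw_i$ with $S_i$ skew-symmetric. They are *common* if, in addition, $(S_i,R_i)$ does not depend on $i$. Amplitudes and phases may still differ between nodes, and any linear exosystems can be embedded in a common one.

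Node $i$ measures only
$$\rho_i=\sum_ja_{ij}(y_j-y_i),\qquad\text{that is,}\qquad \rho=-Ly, \tag{4}$$
where $a_{ij}\ge0$ are the weights of the *sensing graph* and $L$ is its Laplacian. We always assume that this graph has a *root*, a node whose information reaches every other node along a directed path. Then $\ker L=\operatorname{span}(1_N)$, so $\|\tilde y\|\lesssim\|\rho\|\lesssim\|\tilde y\|$. The graph is *uniformly complete* if all $a_{ij}$, $i\ne j$, are equal.

The agents also interact through a *physical graph* with weighted incidence matrix $B$. It may be empty, and it may differ from the sensing graph; in [1] the two coincide. Its edges obey
$$\dot\eta_g=f_g(\eta_g,\varrho_g),\qquad v_g=h_g(\eta_g,\varrho_g),\qquad\varrho=B^\top y, \tag{5}$$
with $f_g,h_g$ locally Lipschitz. Each edge has a radially unbounded $C^1$ function $\Psi_g\ge0$ such that
$$\dot\Psi_g\le v_g^\top\varrho_g+\sigma_e\|\varrho_g\|^2 \tag{6}$$
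for some $\sigma_e\in\mathbb R$. This covers the input strictly passive edges of [1] ($\sigma_e=-1$), lossless edges, and edges with a shortage of passivity. A special case is that of *finite-gain* edges, for which
$$\dot\Psi_g\le C\|\varrho_g\|^2-\|v_g\|^2. \tag{7}$$

We say that a controller **succeeds** if, along every maximal closed-loop solution on $[0,T_u)$, the signal $\tilde y$ is square integrable and the controller states, the edge states and the differences $x_i-x_j$ are bounded. Section IV shows that success gives $\tilde y(t)\to0$ whenever $x$ is bounded, and gives conditions for that boundedness.

For the Laplacian $M$ of any connected undirected graph, let $V_M:=-\frac12\sum_{i\ne j}M_{ij}\Phi(x_i,x_j)$. Summing (2) gives
$$\dot V_M\le\sigma y^\top My+y^\top M(u+d), \tag{8}$$
and a bound on $V_M$ bounds all $x_i-x_j$ [1, Lemmas 1 and 2].

## III. Controller Design for Output Synchronization

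A *profile* is a locally Lipschitz, nondecreasing, unbounded function $\psi:[0,\infty)\to[0,\infty)$. We consider
$$\begin{aligned}\dot\xi_i&=s_i(\xi_i)-R_i^\top\rho_i,\\ \dot e_i&=\gamma_i\|\rho_i\|^2,\qquad k_i=\psi(e_i),\\ u_i&=k_i\rho_i-R_i\xi_i-(Bv)_i,\end{aligned} \tag{9}$$
with arbitrary $\gamma_i>0$ and $e_i(0)\ge0$. The term $(Bv)_i$ is imposed by the physical network and is not measured. The choice $\psi(e)=e$ gives the node controller of [1].

With $\tilde\xi:=\xi-w$, $K:=\operatorname{diag}(k_i)$ and $R:=\operatorname{diag}(R_i)$, we have
$$u+d=K\rho-R\tilde\xi-Bv. \tag{10}$$

Call a profile **flat** if
$$\liminf_{e\to\infty}\frac{\psi(\lambda e)}{\psi(e)}=1\qquad\text{for every }\lambda>1. \tag{11}$$
In the language of [14], $\psi$ does not have positive increase. No power $e^a$, $a>0$, is flat. The profile $\log(1+e)$ is flat and gives $\dot k_i=\gamma_i\exp(-k_i)\|\rho_i\|^2$.

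A flat profile can also be *superlinear*, meaning $\psi(e)/e\to\infty$. For example, let $\psi=((2n+1)!)^2$ on $[(2n)!,(2n+1)!]$ for $n\ge1$, and interpolate linearly.

For a horizon $T<T_u$ and a number $\kappa\ge1$, define
$$r:=1+\|\rho\|_T,\qquad m:=\|K\rho-\kappa\rho\|_T. \tag{12}$$
The quantity $m$ is the error made in replacing all gains by the constant $\kappa$. Lemma 1 in the Appendix shows that, if $\psi$ is flat and $\rho\notin\mathcal L_2[0,T_u)$, there is a sequence of pairs $(T,\kappa)$ along which
$$\kappa=\max_ik_i(T)\to\infty,\qquad r\to\infty,\qquad m=o(\kappa r). \tag{13}$$

### A. Undirected sensing graphs

**Theorem 1.** *Fix a connected undirected sensing graph and a profile $\psi$. The following are equivalent.*

1. *The controller (9) succeeds for all iOFP agents, all physical graphs with edges satisfying (6), all common linear exosystems, and all $\gamma_i>0$.*
2. *The profile is flat, or the sensing graph is uniformly complete.*

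*If 2) fails, a counterexample exists with agents $\dot x_i=-x_i+u_i$, $y_i=x_i\in\mathbb R^2$, with input strictly passive edges, and without disturbances. It has a solution along which $\tilde y$ is a nonzero constant and every $k_i\to\infty$. For $\psi(e)=e$ its edges can be taken linear:*
$$\dot\eta_g=M_g\varrho_g,\qquad v_g=\eta_g+\varrho_g,\qquad M_g=M_g^\top>0.$$

*Remark 1.* The counterexample synchronizes when $K\equiv0$, because $\frac12\|x\|^2+\sum_g\Psi_g$ then has derivative at most $-\|x\|^2$. The failure is therefore caused by the adaptation. The construction uses a complete physical graph. It also applies when both graphs equal the five-edge graph simulated in [1]; see Lemma 2.

*Proof.* **Sufficiency.** Uniformly complete graphs are covered by Proposition 1 below, so let $\psi$ be flat. Take
$$W=V_\Pi+\sum_g\Psi_g+\tfrac12\tilde\xi^\top L^+\tilde\xi .$$
Write $(S_0,R_0)$ for the common exosystem. The matrix $L^+\otimes S_0$ is skew-symmetric and $L^+L=\Pi$, so the last term of $W$ has derivative $\tilde y^\top R\tilde\xi$. Moreover, $\tilde y^\top Bv=\varrho^\top v$. Thus (6), (8) and (10) give
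$$\dot W\le C\|\rho\|^2+\tilde y^\top K\rho .$$
Write $K\rho=\kappa\rho+(K\rho-\kappa\rho)$ and use $\tilde y^\top\rho=-y^\top Ly\le-\epsilon\|\rho\|^2$. Integration yields, for every $T$ and $\kappa$,
$$W(T)+\kappa\|\rho\|_T^2\lesssim r(r+m). \tag{14}$$

If $\rho\notin\mathcal L_2$, the right side is $o(\kappa r^2)$ along the sequence (13), which is impossible. Hence $\rho\in\mathcal L_2$, and $e_i,k_i$ are bounded. Taking $\kappa=1$ in (14) shows that $W$ is bounded, and so are $x_i-x_j$, $\eta$ and $\Pi\tilde\xi$. Finally, $\sum_i\rho_i=0$, so $\sum_i\tilde\xi_i$ has constant norm. Thus $\xi$ is bounded.

**Necessity.** Suppose that 2) fails; then $N\ge3$. If every row of $L$ were a multiple of the corresponding row of $\Pi$, then $a_{ij}$ would not depend on $j$. By symmetry the graph would be uniformly complete. We may therefore assume that the first rows of $L$ and $\Pi$ are linearly independent.

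Consequently, there is $y^\circ\in(\mathbb R^2)^N$ with
$$\Pi y^\circ=y^\circ,\qquad \rho^\circ:=-Ly^\circ,\qquad\alpha:=y_1^{\circ\top}\rho_1^\circ>0. \tag{15}$$
After a small perturbation, no three $y_i^\circ$ are collinear and all $\rho_i^\circ$ are nonzero. Put
$$\beta:=-\sum_{j\ne1}y_j^{\circ\top}\rho_j^\circ=\alpha+y^{\circ\top}Ly^\circ>0 .$$

Since $\psi$ is not flat, there is $\lambda_0>1$ with $\psi(\lambda_0e)\ge(1+\epsilon)\psi(e)$ for all large $e$. A sufficiently high power $\lambda$ of $\lambda_0$ then satisfies $\alpha\psi(\lambda e)\ge2\beta\psi(e)$ for all large $e$. Define
$$\Gamma(\tau):=\Pi\operatorname{diag}\big(\psi(\lambda\tau),\psi(\tau),\dots,\psi(\tau)\big)\rho^\circ-y^\circ .$$
For large $\tau$ we have $y^{\circ\top}\Gamma(\tau)\ge\beta\psi(\tau)-\|y^\circ\|^2\to\infty$. Lemma 2 provides $\tau_0$ and input strictly passive edges that produce $Bv=\Gamma(\tau)$, with $\tau=\tau_0+t$, when $\tilde y\equiv y^\circ$.

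Choose $\gamma_1=\lambda/\|\rho_1^\circ\|^2$ and $\gamma_j=1/\|\rho_j^\circ\|^2$ for $j\ne1$. The agents give
$$\dot{\tilde y}=-\tilde y+\Pi K\rho-Bv.$$
Therefore $\tilde y\equiv y^\circ$, $e_1=\lambda\tau$, $e_j=\tau$ is a solution. The mean of the $y_i$ obeys a forced linear equation and does not affect these variables. If $\psi(e)=e$, then $\Gamma$ is affine and Lemma 2 gives linear edges. ∎

### B. Directed sensing graphs

On a directed graph the internal-model term no longer cancels in (8). We estimate it instead, under the following assumption.

**Assumption 1.** The edges have finite gain and the exosystems are linear. Either the sensing graph is strongly connected, or the exosystems are common.

Let $S:=\operatorname{diag}(S_i)$ and let $\Omega$ be its spectrum. We call (1) *nonresonant* if there is a stable, proper, real-rational scalar function $F$, with no zero in $\Omega$, such that any two solutions satisfy
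$$\big\|F\big((u+d)-(u'+d')\big)\big\|_T\le\mu\,(1+\|y-y'\|_T), \tag{16}$$
where $\mu$ depends only on their initial states. This is a nonlinear form of the classical requirement that the plant have no zero at an exosystem eigenvalue [15]. The controller does not use $F$ or $\mu$.

**Theorem 2.** *Let the sensing graph be a directed graph with a root, and let Assumption 1 hold. If the agents are iOFP and nonresonant, then (9) succeeds for every flat profile.*

*Remark 2.* Without disturbances and internal models, $\Omega$ is empty and $F=0$ is admissible. The theorem then covers all iOFP agents. In general, nonresonance cannot be omitted; see Section V.

*Proof.* Let $p\ge0$ satisfy $p^\top L=0$ and $p^\top1_N=1$, and put $\Theta:=I_N-1_Np^\top$. Lemma 3 gives the Laplacian $M$ of a connected undirected graph with $y^\top MLy\ge\epsilon\|\rho\|^2$. Note that $\Theta\rho=\rho$, $\Theta\Pi=\Theta$ and $M\Theta=M$. Define
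$$X:=1+\sup_{[0,T]}\big(\|\xi\|+\sqrt{V_M}\big).$$

For use in Section IV, we prove success under a weaker hypothesis. We assume only that every closed-loop solution satisfies
$$\|F\Pi(u+d)\|_T\lesssim X^\nu r, \tag{17}$$
where either $\nu=0$, or $\nu=1$ and $\psi$ is also superlinear. Condition (16) gives the case $\nu=0$.

*Step 1: A filtered internal model.* By interpolation, there is a stable proper real-rational function equal to $1/F$ on $\Omega$. Multiplying $F$ by it preserves (17), so we may assume $F=1$ on $\Omega$. The resolvent of $S$ has simple poles. Hence $G(s):=(1-F(s))(sI-S)^{-1}$ is stable and strictly proper.

Define $\zeta$ by $\dot\zeta=S\zeta-R^\top F\rho$ and $\zeta(0)=\tilde\xi(0)$. Then $\tilde\xi-\zeta=-GR^\top\rho$, while $F\tilde\xi-\zeta$ has Laplace transform $-G(s)\tilde\xi(0)$. It follows that
$$\|\tilde\xi-\zeta\|_T+\sup_{[0,T]}\|\tilde\xi-\zeta\|\lesssim r,\qquad\|F\tilde\xi-\zeta\|_T\lesssim1. \tag{18}$$

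Write (10) as $u+d=\kappa\rho-R\tilde\xi+\Delta$, where $\Delta:=K\rho-\kappa\rho-Bv$. By (7), $\|\Delta\|_T\lesssim m+r$. Applying $\Theta F$ gives
$$\kappa F\rho=z+\delta,\qquad z:=\Theta R\zeta, \tag{19}$$
where $\delta:=\Theta\big[F(u+d)-F\Delta+R(F\tilde\xi-\zeta)\big]$. By (17) and (18), $\|\delta\|_T\lesssim X^\nu r+m$.

*Step 2: Dissipation in the filtered model.* If the graph is strongly connected, all $p_i$ are positive, and we take $U=\frac12\sum_ip_i\|\zeta_i\|^2$. The vector $R_i\zeta_i-z_i$ does not depend on $i$, and $\sum_ip_i\rho_i=0$. So (19) gives
$$\kappa\dot U=-\sum_ip_i\,z_i^\top(z_i+\delta_i).$$
If the exosystems are common, we take $U=\frac12\|\Theta\zeta\|^2+\frac12\|\sum_ip_i\zeta_i\|^2$. The second term is constant, and $\Theta$ commutes with $S$ and $R$. Hence $\kappa\dot U=-z^\top(z+\delta)$.

In both cases $U$ is positive definite and $\kappa\dot U\le-\epsilon\|z\|^2+C\|\delta\|^2$. Integrate and use (18). With $\Lambda:=\sqrt\kappa+X^\nu r+m$, we obtain
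$$\|\Theta R\tilde\xi\|_T\lesssim\Lambda,\qquad\sup_{[0,T]}\|\xi\|\lesssim r+\Lambda/\sqrt\kappa. \tag{20}$$

*Step 3: Dissipation in the agents.* By (8),
$$\dot V_M\le(C-\epsilon\kappa)\|\rho\|^2+\tilde y^\top M(\Delta-\Theta R\tilde\xi).$$
Therefore
$$\sup_{[0,T]}V_M+\kappa\|\rho\|_T^2\lesssim r\Lambda. \tag{21}$$
Whenever $\kappa\ge\max_ik_i(T)$, we have $m\le\kappa r$, and so $\Lambda\lesssim(X+\kappa)r$. Then (20) and (21) give
$$X\lesssim(X+\kappa)\,r/\sqrt\kappa. \tag{22}$$

*Step 4: Conclusion.* Suppose $\rho\notin\mathcal L_2$ and take the sequence (13). If $\nu=1$, Lemma 1 also gives $r/\sqrt\kappa\to0$, so (22) implies $X=o(\kappa)$. For either value of $\nu$ we obtain $\Lambda=o(\kappa r)$, which contradicts (21).

Thus $r$, $e_i$ and $k_i$ are bounded. Fix $\kappa\ge\sup_{i,t}k_i(t)$ so large that (22) implies $X\le(X+\kappa)/2$. Then $X\le\kappa$ for every $T$, which bounds $\xi$ and $x_i-x_j$. Finally, (7) bounds $\eta$. ∎

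### C. More on the internal models

Theorem 1 uses a common linear model. In two situations each node can keep its own model, which may be nonlinear.

**Proposition 1.** *Let the sensing graph be connected and undirected. Suppose that either (a) it is uniformly complete and the edges satisfy (6), or (b) the edges have finite gain. Then (9) succeeds for all iOFP agents, all exosystems (3), and every profile.*

*Proof.* We use the storage functions of [1]. In case (a), $L=aN\Pi$, and we take $W=V_\Pi+\sum_g\Psi_g+\|\tilde\xi\|^2/(2aN)$. In case (b), we take $W=V_L+\sum_g\Psi_g+\|\tilde\xi\|^2/2$ and use $\rho^\top Bv\le\|v\|^2+C\|\rho\|^2$.

Since $\frac{d}{dt}\frac12\|\tilde\xi\|^2\le-\rho^\top R\tilde\xi$, both choices give $\dot W\le C\|\rho\|^2-\epsilon\rho^\top K\rho$. Hence
$$0\le W(T)\le W(0)+\sum_i\frac1{\gamma_i}\int_{e_i(0)}^{e_i(T)}\big(C-\epsilon\psi(e)\big)\,de .$$
Each integral is bounded above and tends to $-\infty$ if $e_i(T)\to\infty$. So all $e_i$, and also $W$, are bounded. ∎

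Outside these two situations, node-dependent models can fail even with the logarithmic law.

**Proposition 2.** *Let the sensing graph be connected, undirected, and not uniformly complete. Suppose $\psi(e)\le C(1+e)$, or set $K\equiv0$. Then there are node-dependent linear exosystems and input strictly passive edges for which the agents $\dot x_i=-x_i+u_i+d_i$, $y_i=x_i\in\mathbb R^2$, under (9) have a solution with constant $\tilde y\ne0$.*

*Proof.* Take $y^\circ$ as in (15). Give node 1 the model $S_1=0$, $R_1=I_2$, with $w_1=0$, and give the other nodes no model. Put $\gamma_i=\epsilon/\|\rho_i^\circ\|^2$ and
$$\Gamma(\tau):=\tau\,\Pi[\rho_1^\circ;0;\dots;0]+\psi(\epsilon\tau)\rho^\circ-y^\circ ,$$
reading $\psi=0$ if $K\equiv0$. For small $\epsilon$,
$$y^{\circ\top}\Gamma(\tau)=\alpha\tau-\psi(\epsilon\tau)\,y^{\circ\top}Ly^\circ-\|y^\circ\|^2\to\infty .$$
With the edges of Lemma 2, the functions $\tilde y\equiv y^\circ$, $e_i=\epsilon\tau$, $\xi_1=-\tau\rho_1^\circ$ form a solution. ∎

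For $K\equiv0$, (9) is the controller of [1, Proposition 2]. The strong coupling condition holds here because $\sigma=-1$. So uniform completeness is necessary for that controller to succeed with arbitrary physical networks.

## IV. Solution Boundedness

The next statement follows the argument of [1, Proposition 3].

**Proposition 3.** *Suppose that (9) succeeds. Along every solution with bounded $x$, we have $T_u=\infty$, the gains converge, and $\tilde y(t)\to0$. If $h$ is globally Lipschitz and (1) is input-to-state stable (ISS) relative to a compact set, then $x$ is bounded along every solution.*

*Proof.* If $x$ is bounded, the whole closed-loop state is bounded. Then $T_u=\infty$, the monotone gains converge, and $\dot{\tilde y}$ is bounded. Barbălat's lemma gives $\tilde y\to0$. If $h$ is globally Lipschitz, success makes $\rho$, $\varrho$, $v$, and hence $u$, bounded. ISS then bounds $x$. ∎

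Now consider the Lur'e systems of [1]:
$$\dot x_i=Ax_i+b\big(u_i+d_i-\phi(y_i)\big),\qquad y_i=c^\top x_i\in\mathbb R. \tag{23}$$
Here $(c^\top,A)$ is detectable, and some $P=P^\top>0$ satisfies $A^\top P+PA\le0$ and $Pb=c\ne0$. The function $\phi$ is locally Lipschitz, increasing outside a compact interval, and tends to $\pm\infty$ at $\pm\infty$.

By [1, Proposition 4], which rests on [16], such a system is iOFP with quadratic $\Phi$ and is ISS relative to a compact set. On undirected graphs, Theorem 1 and Proposition 3 therefore give bounded synchronization for the whole class with any flat profile. On directed graphs a further argument is needed, since a polynomial $\phi$ need not satisfy (16).

**Theorem 3.** *Let the sensing graph be a directed graph with a root. Let Assumption 1 hold, with edges that are linear and exponentially stable. Suppose that $(A,b,c^\top)$ has no invariant zero in $\Omega$, and that either*

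- *$\phi$ is globally Lipschitz and $\psi$ is flat, or*
- *$\phi$ is a polynomial and $\psi$ is flat and superlinear.*

*Then every solution of (23) under (9) is bounded, the gains converge, and $y_i(t)-y_j(t)\to0$ for all $i,j$.*

*Proof.* Choose $l$ so that $A_o:=A-lc^\top$ is Hurwitz, and let $F(s):=c^\top(sI-A_o)^{-1}b$. Output injection preserves invariant zeros, so $F$ has no zero in $\Omega$. Up to an exponentially decaying term,
$$y_i=F\big(u_i+d_i-\phi(y_i)\big)+c^\top(sI-A_o)^{-1}l\;y_i .$$
Taking differences gives
$$\|F\Pi(u+d)\|_T\lesssim r+\sum_{i,j}\|\phi(y_i)-\phi(y_j)\|_T .$$

If $\phi$ is globally Lipschitz, this is (17) with $\nu=0$. Otherwise $\phi$ has odd degree $\ell\ge3$ and a positive leading coefficient. Lemma 4 gives $|y_i|^\ell\lesssim X$ on $[0,T]$. Hence $|\phi(y_i)-\phi(y_j)|\lesssim X|y_i-y_j|$, and (17) holds with $\nu=1$. The proof of Theorem 2 and Proposition 3 now apply. ∎

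## V. Examples

**Van der Pol oscillators and Chua's circuits.** The Van der Pol oscillator of [1] has a cubic $\phi$ and linear part $s/(s^2+1)$. With a flat superlinear profile, Theorem 3 synchronizes such oscillators on every strongly connected graph. The disturbances may be any finite sums of sinusoids, and each node needs to know only its own nonzero frequencies. A constant disturbance merely shifts the first state, so it may be present and is left out of the internal model.

For the Chua's circuit of [1], $\phi$ is globally Lipschitz and the zeros lie in the open left half-plane. Any frequencies and any flat profile are then allowed.

**Failure of the customary law.** Take $\psi(e)=e$, the sensing path $1$–$2$–$3$ with unit weights, and a physical triangle. Let
$$y^\circ=\big((1,0),(2,1),(-3,-1)\big),\qquad(\gamma_1,\gamma_2,\gamma_3)=(32,\tfrac1{45},\tfrac1{29}).$$
Then $\rho^\circ=((1,1),(-6,-3),(5,2))$ and $(k_1,k_2,k_3)=(64\tau,\tau,\tau)$. The vector $\Pi K\rho^\circ$ grows at the rate $((43,43),(-27,-24),(-16,-19))$.

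This growth is balanced by flows on the edges $12$, $13$, $23$ that grow at the rates $(65,-66)$, $(-22,109)$, $(38,-90)$. Their inner products with $y_i^\circ-y_j^\circ$ are $1$, $21$ and $10$. All are positive, so the linear passive edges of Lemma 2 produce these flows.

**Nonresonance cannot be omitted from Theorem 2.** Identify $\mathbb R^2$ with $\mathbb C$ and take
$$\dot y_j=-H(y_j)+u_j+d_j,\qquad H(z)=(1+\mathrm i)|z|^2z .$$
The real derivative satisfies $\operatorname{Re}(\bar a\,H'(z)a)\ge(2-\sqrt2)|z|^2|a|^2$, so the agent is incrementally passive. Use the directed six-cycle $\rho_j=y_{j+1}-y_j$ with no physical edges. Let $S_j=0$, $R_j=I_2$, $w_j=0$, $\gamma_j=1$, and $\psi(e)=\log(1+e)$.

With $\omega=\exp(\mathrm i\pi/3)$, solutions of the form $y_j=\omega^jz$, $\xi_j=\omega^j\xi$, $e_j=e$ obey
$$\dot z=-H(z)-k\bar\omega z-\xi,\qquad\dot\xi=\bar\omega z,\qquad\dot e=|z|^2 .$$
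Put $\delta=H(z)+\xi$. Consider the set where $|\delta|\le|\xi|/10$, $e\le|\xi|^2$, and $|\xi|$ exceeds a large constant. On this set $|\xi|$ is comparable to $|z|^3$, and
$$\tfrac{d}{dt}|\xi|^2\ge(\sqrt3-1)|z|^4-2|\delta||z|\ge\tfrac25|z|^4>\dot e .$$
Where $|\delta|=|\xi|/10$, the equation $\dot\delta=-H'(z)(\delta+k\bar\omega z)+\bar\omega z$ gives
$$\tfrac{d}{dt}|\delta|\le-\epsilon|z|^5+C(1+k)|z|^3<0,$$
because $k\le\log(1+|\xi|^2)$. The set is therefore forward invariant, and in it $|z|\to\infty$.

## VI. Conclusion

For undirected sensing and a common linear internal model, flatness of the profile is exactly what node-based adaptation needs to cope with all passive edges, unless the graph is uniformly complete. Flat profiles also give exact disturbance rejection with bounded gains on directed graphs, for finite-gain edges and nonresonant agents. The counterexamples use two-dimensional outputs and suitably chosen update gains and initial states. Whether flatness remains necessary for scalar outputs is not settled here.

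## Appendix

**Lemma 1.** *Let $\psi$ be flat and $\rho\notin\mathcal L_2[0,T_u)$. Then (13) holds along some sequence $(T_n,\kappa_n)$. If $\psi$ is also superlinear, then $r^2=o(\kappa)$ along this sequence.*

*Proof.* By (11), there are $\bar e_n\to\infty$ with $\bar e_n>2\max_ie_i(0)$ and
$$\psi(\bar e_n/n)\ge(1-1/n)\psi(\bar e_n).$$
Choose $T_n$ with $\max_ie_i(T_n)=\bar e_n$, and put $\kappa_n=\psi(\bar e_n)$. Since $\|\rho\|_{T_n}^2=\sum_i(e_i(T_n)-e_i(0))/\gamma_i$, we have $\bar e_n\lesssim r^2\lesssim\bar e_n$.

Change the variable of integration to $e_i$, and split the integral at $\bar e_n/n$:
$$m^2=\sum_i\frac1{\gamma_i}\int_{e_i(0)}^{e_i(T_n)}\big(\kappa_n-\psi(e)\big)^2de\lesssim\kappa_n^2\,\bar e_n\Big(\frac1n+\frac1{n^2}\Big).$$
This proves (13). The last claim follows from $r^2/\kappa_n\lesssim\bar e_n/\psi(\bar e_n)$. ∎

**Lemma 2.** *Let $N\ge3$, and let $y_1^\circ,\dots,y_N^\circ\in\mathbb R^2$ have zero mean, with no three collinear. Let the physical graph be complete, or, for $N=4$, consist of two triangles sharing an edge. Suppose that $\Gamma(\tau)=\Pi\Gamma(\tau)$ is locally Lipschitz and $y^{\circ\top}\Gamma(\tau)\to\infty$.*

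*Then there are $\tau_0>0$, edges satisfying (6) with $\sigma_e=-1$, and initial edge states such that the constant input $\varrho^\circ=B^\top y^\circ$ produces $Bv(t)=\Gamma(\tau_0+t)$. If $\Gamma$ is affine, the edges can have the linear form in Theorem 1.*

*Proof.* Let $J$ be the rotation by $\pi/2$ and let $B_g$ be the $g$-th column of $B$. We first use the standard argument for the infinitesimal rigidity of triangles [17].

If a vector $a$ is orthogonal to every $B_g\otimes J\varrho_g^\circ$, then $a_i-a_j=\alpha_{ij}(y_i^\circ-y_j^\circ)$ on every edge. Summing around a nondegenerate triangle shows that its three coefficients agree. Hence all $\alpha_{ij}$ agree, and $a\in\operatorname{span}(y^\circ)+\ker\Pi$. Thus every vector orthogonal to $y^\circ$ and to $\ker\Pi$ is a combination of the $B_g\otimes J\varrho_g^\circ$.

With $\theta_0:=y^{\circ\top}\Gamma/\|\varrho^\circ\|^2$, the vector $\Gamma-\theta_0B\varrho^\circ$ is of this kind. So there are $\theta_g$, depending linearly on $\Gamma$, with
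$$\Gamma(\tau)=\sum_gB_g\otimes\big(\theta_0(\tau)I+\theta_g(\tau)J\big)\varrho_g^\circ .$$
Choose $\tau_0$ so that $\theta_0\ge2$ on $[\tau_0,\infty)$, and redefine all the $\theta$'s to be constant for $\tau\le\tau_0$. Take
$$\dot\eta_g=\frac{\|\varrho_g\|^2}{\|\varrho_g^\circ\|^2},\qquad v_g=\big(\theta_0(\eta_g)I+\theta_g(\eta_g)J\big)\varrho_g,\qquad\eta_g(0)=\tau_0 .$$
These edges have the required output. The function $\Psi_g=\|\varrho_g^\circ\|^2\big(\sqrt{1+\eta_g^2}-1\big)$ satisfies
$$\dot\Psi_g\le\|\varrho_g\|^2\le v_g^\top\varrho_g-\|\varrho_g\|^2.$$

If $\Gamma$ is affine, so is $v_g(t)$, and its slope $n_g$ satisfies $n_g^\top\varrho_g^\circ>0$. The matrix
$$M_g:=\frac{n_gn_g^\top}{n_g^\top\varrho_g^\circ}+(J\varrho_g^\circ)(J\varrho_g^\circ)^\top$$
is positive definite and satisfies $M_g\varrho_g^\circ=n_g$. The linear edge with $\eta_g(0)=v_g(0)-\varrho_g^\circ$ therefore has the same output. Its storage function is $\frac12\eta_g^\top M_g^{-1}\eta_g$. ∎

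**Lemma 3.** *If the sensing graph has a root, there is a connected undirected graph whose Laplacian $M$ satisfies $y^\top MLy\ge\epsilon\|\tilde y\|^2$ for all $y$.*

*Proof.* We use the customary weights for directed graphs; compare [9], [18]. The roots form a strongly connected component that receives no information from other nodes, and $p_i>0$ exactly at the roots. The principal submatrix $L_{22}$ of the remaining nodes is a nonsingular M-matrix. Hence $DL_{22}+L_{22}^\top D>0$ for some positive diagonal $D$ [19, Chapter 6].

Let node 1 be a root. Let $y'$ and $y''$ collect the differences $y_i-y_1$ over the roots and over the other nodes, respectively. The Laplacian $M_1=\operatorname{diag}(p)-pp^\top$ satisfies
$$y^\top M_1Ly=\tfrac12\sum_{i,j}p_ia_{ij}\|y_i-y_j\|^2\ge\epsilon\|y'\|^2 .$$
Let $M_2$ be the Laplacian of the star that joins node 1 to each non-root $i$ with weight $D_{ii}$. Then
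$$y^\top M_2Ly\ge y''^\top DL_{22}y''-C\|y'\|\|y''\|.$$
Take $M=M_1+\theta M_2$ with $\theta>0$ small. ∎

**Lemma 4.** *In the setting of Theorem 3, let $\phi$ be a polynomial of degree $\ell\ge3$. Then $|y_i|^\ell\lesssim X$ on $[0,T]$.*

*Proof.* Let $\beta_0=c^\top b>0$, $b_0=b/\beta_0$, and $z_i=x_i-b_0y_i$. Put $\chi(y)=\beta_0\phi(y)-c^\top Ab_0\,y$. Then
$$\dot y_i=c^\top Az_1-\chi(y_i)+\beta_0k_i\rho_i+\delta_i,$$
where $\delta_i=c^\top A(z_i-z_1)-\beta_0(R_i\tilde\xi_i+(Bv)_i)$. Since $\Phi$ is quadratic, $\|x_i-x_j\|\lesssim X$. The edges are linear and stable, so also $\|v\|\lesssim X$. Hence $|\delta_i|\lesssim X$.

Define $Y$ by $\dot Y=c^\top Az_1-\chi(Y)$ and $Y(0)=y_1(0)$. It exists on $[0,T]$, because $\chi$ has odd degree and a positive leading coefficient. For the same reason,
$$\chi(Y+a)-\chi(Y)\ge\epsilon a^\ell-Ca\qquad\text{for all }Y\text{ and all }a\ge0 .$$
At a node with the largest output, $k_i\rho_i\le0$. Thus, whenever $a=\max_iy_i-Y$ is nonnegative, its upper Dini derivative is at most $-\epsilon a^\ell+Ca+CX$. The smallest output is treated likewise. We obtain $|y_i-Y|\lesssim X^{1/\ell}$, regardless of the gains.

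The vector $\hat x=z_1+b_0Y$ satisfies $c^\top\hat x=Y$ and
$$\dot{\hat x}=A\hat x-b\phi(Y)+(I-b_0c^\top)Ab_0\,(y_1-Y).$$
We bound it with a function of the type used in [16]. Let $Q>0$ solve $A_o^\top Q+QA_o=-I$, and put $\ell'=1+1/\ell$. Passivity gives
$$\tfrac{d}{dt}\hat x^\top P\hat x\le-\epsilon|Y|^{\ell+1}+C+C\|\hat x\|X^{1/\ell}.$$
Writing $A\hat x=A_o\hat x+lY$ and applying Young's inequality gives
$$\begin{aligned}\tfrac{d}{dt}(\hat x^\top Q\hat x)^{\ell'/2}&\le-2\epsilon\|\hat x\|^{\ell'}+C\|\hat x\|^{1/\ell}\big(|Y|^\ell+X^{1/\ell}\big)\\&\le-\epsilon\|\hat x\|^{\ell'}+C|Y|^{\ell+1}+CX^{\ell'/\ell}.\end{aligned}$$
For small $\theta>0$, the function $W=\hat x^\top P\hat x+\theta(\hat x^\top Q\hat x)^{\ell'/2}$ therefore satisfies
$$\dot W\le-\epsilon\|\hat x\|^{\ell'}+C\|\hat x\|X^{1/\ell}+CX^{\ell'/\ell}.$$

The right side is negative once $\|\hat x\|$ exceeds a fixed multiple of $X$. Since $W$ is comparable to $\|\hat x\|^2$ for $\|\hat x\|\ge1$, we get $\|\hat x\|\lesssim X$, and so $\|z_1\|\lesssim X$. The equation for $Y$ then gives $|Y|^\ell\lesssim X$, and the claim follows. ∎
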